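# Optimal Commissions and Subscriptions in Networked Markets: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

Birge, Candogan, Chen, and Saban showed that a platform serving a bipartite network of buyer and seller types can find revenue-maximizing fees by solving a convex flow problem. The relaxation is tight, and its dual variables give an optimal scheme that uses only commissions and another that uses only subscriptions. We prove this theorem in full by perturbing an optimal flow in three ways: canceling, adding, and rerouting a small amount of trade. The proof uses compactness and one-variable calculus, and no duality theorem.

We assume that each value distribution is nonatomic, has finite mean, and is strictly increasing and differentiable inside its support, an interval starting at zero. Tightness and both fee formulas then hold without the strict concavity assumption of the original theorem. We use that assumption only to show that the optimal quantities are unique and to identify our prices with the dual variables.

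*Key words:* Platform Pricing; Buyer-seller Networks; Marginal Revenue; Competitive Equilibrium

## 1. Introduction

A marketplace for rentals, goods, or freelance work typically sets its fees and leaves prices to its users. A fee aimed at one group then affects others. Guests who are charged more in one neighborhood book less, hosts there cut their prices, and other guests switch to those hosts. The platform therefore faces a nonconvex problem with equilibrium constraints.

The main theorem of Birge, Candogan, Chen, and Saban (2018, Theorem 1), henceforth BCCS, shows that these constraints cost nothing. Under their distributional assumptions, the platform earns as much as a dealer who posts a separate price to each buyer type and each seller type and controls all trade along the network. Commissions alone suffice, and so do subscriptions alone.

The purpose of this paper is to give a short proof. The difficulty is to find prices under which buyers voluntarily choose the dealer's flows while all fees stay nonnegative. We write these prices down directly: *each seller type is priced at the largest marginal revenue among the buyer types compatible with it.* Three perturbations of the dealer's optimum show that this works.

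- *Canceling* trade does not help. So the marginal revenue of a trading buyer type is at least the reservation value of the marginal seller who serves it. This keeps fees nonnegative.
- *Adding* trade does not help. So every seller type trades.
- *Rerouting* a seller type's output does not help. So it serves only its neighbors of highest marginal revenue, and this says that buyers purchase at the lowest price available to them.

Each perturbation involves at most two edges, and none uses concavity. Section 2 gives the model and Section 3 states the theorem. Its proof consists of the upper bound in Section 3.1, one lemma in Appendix A, and the verification in Appendix B.

### 1.1. Literature Review

The closest work is BCCS. The model, the relaxation, the upper bound, and the fee formulas are theirs, and our final check of the equilibrium conditions parallels theirs. Their proof embeds the relaxation in a general class of convex programs (their Lemma EC.1). For that class, they verify constraint qualifications, obtain multipliers, and derive uniqueness and boundary properties from the Karush–Kuhn–Tucker (KKT) system (Proposition EC.1). They then convert commissions to subscriptions (Lemma EC.2) and invoke uniqueness of equilibrium (Proposition 1). They also use a cancellation argument at one point, to sign the buyers' multipliers. By contrast, we construct the prices from the perturbations and use none of these auxiliary results. Our numbering refers to their working paper. The journal version (Birge et al. 2021) also lets buyers attach extra value to some seller types, an extension that we do not treat.

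The economic ideas behind our argument are classical. A discriminating monopolist equalizes marginal revenue across the markets it serves (Robinson 1933), and we apply this principle to one seller type at a time. Bulow and Roberts (1989) identified marginal revenue with the virtual value of Myerson (1981), and Myerson and Satterthwaite (1983) used virtual values and costs to describe an optimal broker. The link between optimal flows and equilibrium prices goes back to Samuelson (1952). Optimizing a platform's quantities in place of its fees follows Weyl (2010).

Later work on platforms in buyer-seller networks studies sellers' decisions to join (Eden et al. 2023) and the platform's choice of links (D'Amico-Wong et al. 2024). These papers concern different models. We are not aware of an earlier proof of the BCCS theorem that avoids duality, or of a version that drops concavity.

## 2. Model and Preliminary Results

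A finite bipartite graph with edge set $E$ and no isolated nodes links seller types $i\in\mathcal S$ to buyer types $j\in\mathcal B$. We write $N(k)$ for the neighbors of type $k$. The index $i$ always denotes a seller type and $j$ a buyer type. The types have masses $s_i>0$ and $b_j>0$. Each infinitesimal agent trades at most one unit, and the values of type $k$ have distribution function $F_k$.

**Assumption 1.** *Each $F_k$ is a nonatomic distribution on $[0,\bar v_k]$, where $0<\bar v_k\le\infty$. It has finite mean, and it is strictly increasing and differentiable on $(0,\bar v_k)$.*

BCCS additionally ask for a continuous derivative. We extend $F_k$ by $0$ to the left of its support and by $1$ to the right. Its inverse maps $[0,1]$ continuously onto $[0,\bar v_k]$.

The platform chooses commission rates $\gamma_i\in[0,1]$ and $\gamma_j\ge0$, and subscription fees $\mu_i,\mu_j\ge0$. We call such a vector $(\gamma,\mu)$ *feasible*. Given prices $p\in\mathbb R^{\mathcal S}$, let
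$$\pi_j=\min_{i\in N(j)}p_i,\qquad t_i=(1-\gamma_i)p_i-\mu_i,\qquad t_j=(1+\gamma_j)\pi_j+\mu_j .$$
Thus a trading seller receives $t_i$ and a trading buyer pays $t_j$.

**Definition 1.** A triple $(p,x,q)$ of prices, edge flows, and quantities is a *competitive equilibrium* under $(\gamma,\mu)$ if, for all types and edges,
$$q_i=s_iF_i(t_i),\qquad q_j=b_j\bigl(1-F_j(t_j)\bigr),\tag{1a}$$
$$x\ge0,\qquad q_i=\sum_{j\in N(i)}x_{ij},\qquad q_j=\sum_{i\in N(j)}x_{ij},\tag{1b}$$
$$p_i=\pi_j\quad\text{whenever }x_{ij}>0.\tag{1c}$$

The platform's problem is
$$V_{opt}=\max\ \sum_{(i,j)\in E}\bigl[(\gamma_i+\gamma_j)p_i+\mu_i+\mu_j\bigr]x_{ij},\tag{2}$$
where the maximum is over feasible fees and their equilibria.

Define inverse demand and revenue on $[0,b_j]$, and inverse supply and cost on $[0,s_i]$, by
$$P_j(z)=F_j^{-1}(1-z/b_j),\quad R_j(z)=zP_j(z),\qquad C_i(z)=F_i^{-1}(z/s_i),\quad K_i(z)=zC_i(z),$$
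with $R_j(0)=0$. Both $R_j$ and $K_i$ are continuous, although $K_i(s_i)$ may be $+\infty$. Continuity of $R_j$ at zero follows from the finite mean, because $v(1-F_j(v))\le\int_v^\infty w\,dF_j(w)\to0$ as $v\to\infty$.

At interior quantities, the inverse function rule gives
$$R_j'(z)=v-\frac{1-F_j(v)}{F_j'(v)}\ \text{ at }v=P_j(z),\qquad K_i'(z)=c+\frac{F_i(c)}{F_i'(c)}\ \text{ at }c=C_i(z).\tag{3}$$
If the density vanishes, these derivatives equal $-\infty$ and $+\infty$, respectively. Derivatives at endpoints are one-sided. In particular, $R_j'(0)=P_j(0)=\bar v_j$ and $K_i'(0)=0$.

## 3. Revenue-Maximizing Commissions and Subscriptions

We first bound the platform's revenues by those of the dealer (Section 3.1). We then give fees that attain the bound (Section 3.2).

### 3.1. The Relaxation

Consider any equilibrium. If $q_j>0$, then (1a) gives $t_j\le P_j(q_j)$. If $q_i>0$, it gives $t_i\ge C_i(q_i)$. By (1c), the platform collects $t_j-t_i$ per unit on each edge with positive flow. Its revenue is therefore
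$$\sum_jq_jt_j-\sum_iq_it_i\ \le\ h(q):=\sum_jR_j(q_j)-\sum_iK_i(q_i).\tag{4}$$
Hence $V_{opt}\le\tilde V_{opt}$, where
$$\tilde V_{opt}=\max_{x,q}\ \bigl\{h(q):\ \text{(1b) holds},\ q_i\le s_i,\ q_j\le b_j\ \text{for all }i,j\bigr\}.\tag{5}$$
The feasible set of (5) is compact and contains $0$. The objective is continuous with values in $[-\infty,\infty)$, and $h(0)=0$. So the maximum is attained and finite.

BCCS also impose the following assumption, which makes (5) a convex program.

**Assumption 2.** *Each $R_j$ is strictly concave and each $K_i$ is strictly convex.*

Under this assumption, the *optimal dual variables* of the flow equations at an optimum $(\bar x,\bar q)$ are the real solutions $\lambda$ of the KKT system
$$\lambda_j\le R_j'(\bar q_j),\quad\text{with equality if }\bar q_j<b_j,\tag{6a}$$
$$\lambda_i\ge K_i'(\bar q_i),\quad\text{with equality if }\bar q_i<s_i,\tag{6b}$$
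$$\lambda_j\le\lambda_i\ \text{ for }(i,j)\in E,\quad\text{with equality if }\bar x_{ij}>0.\tag{6c}$$
This is system (EC.2) of BCCS with the multipliers of the inequality constraints eliminated. We do not assume that it has a solution.

### 3.2. The Optimal Fees

Fix any optimal solution $(\bar x,\bar q)$ of (5). Let $v_j=P_j(\bar q_j)$ and $c_i=C_i(\bar q_i)$ be the values of the marginal agents, and set
$$\theta_j=R_j'(\bar q_j),\qquad \theta_i=\max_{j\in N(i)}\theta_j.\tag{7}$$

**Theorem 1.** *Suppose that Assumption 1 holds. Then the numbers in (7) are well defined, positive, and finite. Moreover:*

*(i) The relaxation is tight: the maximum in (2) is attained, and $V_{opt}=\tilde V_{opt}$.*

*(ii) The following two fee vectors are feasible and distinct. Under each, the prices $p_i=\theta_i$ together with $(\bar x,\bar q)$ form an equilibrium with revenue $V_{opt}$.*

*(a) Commissions only:*
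$$\mu=0,\qquad \gamma_i=1-\frac{c_i}{\theta_i},\qquad \gamma_j=\frac{v_j}{\theta_j}-1.$$

*(b) Subscriptions only:*
$$\gamma=0,\qquad \mu_i=\theta_i-c_i,\qquad \mu_j=v_j-\theta_j.$$

*(iii) If Assumption 2 also holds, then every optimal solution of (2) has quantities $\bar q$, and $\theta$ is the unique vector of optimal dual variables.*

Under both assumptions, the three parts give all of Theorem 1 of BCCS, because (iii) identifies the formulas in (ii) with theirs. Without Assumption 2, parts (i) and (ii) still hold, but we make no claim that (5) is easy to solve.

**Example 1.** Take one seller type with values uniform on $[0,1]$. It is compatible with buyer types 1 and 2, whose values are uniform on $[0,1]$ and $[0,1/4]$. All masses equal one. The optimum has buyer quantities $(1/4,0)$, so $\theta_1=1/2$ and $\theta_2=1/4$, and the price is $1/2$. The platform earns $1/8$ by charging the sellers and type-1 buyers either a commission of $50\%$ each or a subscription of $1/4$ each. Type 2 faces no fee and does not trade.

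**Remark.** The convention (6a) of BCCS matters for buyer types that do not trade. If the redundant constraint $q_j\ge0$ had its own multiplier, any $\lambda_2\in[1/4,1/2]$ would be allowed in Example 1, and substituting $\lambda_2>1/4$ for $\theta_2$ would give a negative fee. Under that alternative convention, the multipliers of all trading types are unchanged, and one simply charges the other types nothing.

Problem (2) lets the platform select the equilibrium. Our last result, which is not needed for Theorem 1, shows that the fees above do not rely on this freedom. BCCS prove a uniqueness statement of this kind for arbitrary fees.

**Proposition 1.** *Under Assumption 1 and either fee vector in Theorem 1(ii), every equilibrium has prices $p_i=\theta_i$, quantities $\bar q$, and revenue $V_{opt}$.*

## 4. Conclusion

A dealer who cannot gain by canceling, adding, or rerouting a little trade already has market-clearing prices at hand, namely its own marginal revenues. The gaps between these prices and the values of the marginal agents are nonnegative, and the platform can collect them as commissions or as subscriptions. Under Assumption 1, this shows that the relaxation is tight. Concavity serves to make the relaxation a convex program with unique optimal quantities.

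## Appendix

## A. Auxiliary Result

Call an edge *used* if $\bar x_{ij}>0$. Whenever we change a flow, the quantities change according to (1b), and $\varepsilon>0$ is small.

**Lemma 1.** *Under Assumption 1, the numbers in (7) are well defined, and:*

*(a) every buyer type has $\bar q_j<b_j$ and $0<\theta_j\le v_j<\infty$, with $\theta_j<v_j$ if $\bar q_j>0$;*

*(b) every seller type has a used edge;*

*(c) every used edge has $0<c_i\le\theta_i=\theta_j$.*

**Proof of Lemma 1.**

*Step 1: cancel.* Lower the flow on a used edge $(i,j)$ by $\varepsilon$. Since $C_i$ is increasing, the cost $K_i$ falls by at least $\varepsilon c_i$, and $c_i>0$ because $\bar q_i>0$. Optimality gives
$$R_j(\bar q_j)-R_j(\bar q_j-\varepsilon)\ \ge\ \varepsilon c_i\ >\ 0 .$$
Thus $R_j(\bar q_j)>0=R_j(b_j)$, so $\bar q_j$ is interior and (3) applies. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain
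$$0<c_i\le\theta_j<v_j<\infty .$$
A buyer type with no used edge has $\bar q_j=0$ and $\theta_j=v_j=\bar v_j>0$. This proves (a), except that $\theta_j=v_j$ might still be infinite for such a type.

*Step 2: add.* Suppose that $\bar q_i=0$, and pick $j\in N(i)$. Since $\bar q_j<b_j$, we can raise the flow on $(i,j)$. This changes $h$ at rate $\theta_j-K_i'(0)=\theta_j>0$, which contradicts optimality. Hence (b) holds.

*Step 3: reroute.* Let $(i,j)$ be used, and let $j'$ be another neighbor of $i$. Since $\bar q_{j'}<b_{j'}$, we can move flow from $(i,j)$ to $(i,j')$. This leaves $q_i$ fixed and changes $h$ at rate $\theta_{j'}-\theta_j$, so $\theta_{j'}\le\theta_j$. Therefore $\theta_i=\theta_j$, which with Step 1 gives (c).

By (b) and (c), every $\theta_i$ is finite. Each buyer type has a neighbor $i$, and $\theta_j\le\theta_i$, so every $\theta_j$ is finite too. This completes (a). Q.E.D.

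## B. Proof of Results in Section 3

**Proof of Theorem 1.** Lemma 1 shows that $\theta$ is well defined, positive, and finite.

*Step 1: parts (i) and (ii).* We have $0<c_i\le\theta_i$ and $0<\theta_j\le v_j<\infty$ for all types, so both fee vectors are feasible. They differ because some buyer type trades, and its subscription $v_j-\theta_j$ is positive. Both vectors satisfy
$$(1-\gamma_i)\theta_i-\mu_i=c_i,\qquad(1+\gamma_j)\theta_j+\mu_j=v_j.\tag{8}$$

Set $p_i=\theta_i$. By (7), $\pi_j\ge\theta_j$ for all $j$. On a used edge, $p_i=\theta_j$, and so $p_i=\pi_j=\theta_j$. This is (1c).

Now (8) gives $t_i=c_i$ for all $i$. It gives $t_j=v_j$ if $\bar q_j>0$, and $t_j\ge v_j=\bar v_j$ if $\bar q_j=0$. These relations imply (1a), and (1b) holds by feasibility in (5). So $(p,\bar x,\bar q)$ is an equilibrium. Its revenue is
$$\sum_j\bar q_jv_j-\sum_i\bar q_ic_i=h(\bar q)=\tilde V_{opt},$$
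which attains the upper bound of Section 3.1.

*Step 2: quantities in part (iii).* By (4) and part (i), the flows and quantities of any optimal solution of (2) solve (5). Under Assumption 2, $h$ is strictly concave in $q$ where it is finite, and the feasible set is convex. So these quantities equal $\bar q$.

*Step 3: dual variables in part (iii).* Let $\lambda$ solve (6). Since $\bar q_j<b_j$, condition (6a) forces $\lambda_j=\theta_j$. Each seller type has a used edge, on which (6c) forces $\lambda_i=\theta_j=\theta_i$. Hence $\lambda=\theta$.

Conversely, $\theta$ satisfies (6a) and (6c) by (7) and Lemma 1(c). For (6b), note that $K_i'(\bar q_i)$ exists in $(0,\infty]$, by (3) if $\bar q_i<s_i$ and by convexity if $\bar q_i=s_i$. Take a used edge $(i,j)$. Lowering its flow shows that $K_i'(\bar q_i)\le\theta_j=\theta_i$. If $\bar q_i<s_i$, raising its flow gives the reverse inequality. Q.E.D.

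**Proof of Proposition 1.** Let $(p,x,q)$ be any equilibrium under these fees. Expanding the quantities by (1b), and using $x_{ij}(p_i-\pi_j)=0$ and $\bar x_{ij}(\theta_i-\theta_j)=0$, we obtain
$$\sum_i(p_i-\theta_i)(q_i-\bar q_i)+\sum_j(\theta_j-\pi_j)(q_j-\bar q_j)+\sum_{(i,j)\in E}\bigl[x_{ij}(\theta_i-\theta_j)+\bar x_{ij}(p_i-\pi_j)\bigr]=0 .$$
Supply in (1a) is nondecreasing in $p_i$, and demand is nonincreasing in $\pi_j$. By (8), they equal $\bar q_i$ and $\bar q_j$ at the prices $\theta_i$ and $\theta_j$. So every product in the display is nonnegative, and all of them vanish. If $q_i\ne\bar q_i$, then $p_i\ne\theta_i$ and the corresponding product would be nonzero. The same holds for buyers. Hence $q=\bar q$.

If $\bar q_j>0$, then $\bar q_j$ is interior, and strict monotonicity of $F_j$ gives $\pi_j=\theta_j$. Each seller type has a used edge, on which $p_i=\pi_j=\theta_j=\theta_i$. By (8), all trading sellers receive $c_i$ and all trading buyers pay $v_j$. The revenue is therefore $h(\bar q)=V_{opt}$. Q.E.D.
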